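# B-Stationary Limits of First-Order Points of Relaxed Complementarity-Constrained Programs under Linear Independence and Local Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a relaxation of mathematical programs with complementarity constraints that confines each complementary pair to the union of two shifted hyperbolic regions. An accumulation point of first-order stationary points of the relaxed problems is M-stationary if it satisfies the constant positive linear dependence condition (MPEC–CPLD). We prove that it is strongly stationary, and even a local minimizer, if it also satisfies the partial linear independence constraint qualification and an augmented Lagrangian is locally convex there. The convexity assumption is automatic when the objective and the ordinary inequality constraints are convex and the other functions are affine. We use neither second-order conditions for the relaxed problems nor upper level strict complementarity. Examples show that neither of the two additional assumptions can be omitted. We also sharpen the convergence theorems of Lin and Fukushima for their simplex relaxation, at limit points where the complementarity function is nonzero. Under the MPEC–LICQ, we weaken their Hessian condition to one that is necessary and sufficient for M-stationarity and, under local convexity, for B-stationarity. For a convex objective and affine constraints, we obtain an eigenvalue test that needs no constraint qualification.

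**Key Words.** Mathematical programs with equilibrium constraints, relaxation methods, B-stationarity, strong stationarity, M-stationarity, constraint qualifications, local convexity.

## 1. Introduction

When some variables of an optimization problem are required to solve a variational inequality or a complementarity problem, one speaks of a mathematical program with equilibrium constraints (MPEC). Theory and applications can be found in Refs. 1–2. We treat the problem

$$\begin{aligned}\min\quad& f(z),\\ \text{s.t.}\quad& g(z)\le0,\quad h(z)=0,\quad F(z)\ge0,\quad y\ge0,\quad y^TF(z)=0,\end{aligned}\tag{1}$$

where $z=(x,y)\in R^{n+m}$ and $f,g,h,F$ are twice continuously differentiable, with values in $R,R^p,R^q,R^m$. Since the usual constraint qualifications fail for (1), it is often approximated by a sequence of relaxed problems. One would like the limit points to be B-stationary, because the weaker notions of C- and M-stationarity allow feasible descent directions. The terminology is recalled in Sections 2 and 3.

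Fukushima and Pang (Ref. 3) and Scholtes (Ref. 4) obtained B-stationary limits under the MPEC–LICQ and second-order necessary conditions for the approximating problems. The former also assumed asymptotic weak nondegeneracy, and the latter upper level strict complementarity. Lin and Fukushima (Ref. 5) imposed a variational inequality at the vertices of a growing simplex. With $S=\sum_iF_i$ and $P=y^TF$, their relaxed problem is

$$\begin{aligned}\min\quad& f(z),\\ \text{s.t.}\quad& g(z)\le0,\quad h(z)=0,\quad y\ge0,\\ &\phi_0^k(z):=S(z)/k-P(z)\ge0,\\ &\phi_i^k(z):=\phi_0^k(z)+kF_i(z)\ge0,\quad i=1,\dots,m.\end{aligned}\tag{2}$$

They assumed that, at a limit $\bar z$ of Karush–Kuhn–Tucker (KKT) points, the gradients of all $F_i$, all $y_i$, and the other active constraints are linearly independent. If $F(\bar z)\ne0$, then $\bar z$ is C-stationary. It is M-stationary if, moreover, the Hessians of the Lagrangians are uniformly bounded below on the tangent spaces, and B-stationary if their eigenvalues are uniformly bounded below (Ref. 5, Theorems 3.3–3.5).

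Later, Hoheisel, Kanzow, and Schwartz (Ref. 6) weakened the constraint qualifications for several relaxations. Kadrani, Dussault, and Benchakroun (Ref. 7) and Kanzow and Schwartz (Ref. 8) found schemes whose first-order points have M-stationary limits. The MPEC–CPLD suffices in Ref. 8, and other weak conditions appear in Refs. 9–10. Recently, Lämmel and Shikhman (Ref. 11) studied a disjunctive form of the relaxation of Ref. 8. Under the MPEC–LICQ, its limits are strongly stationary if upper level strict complementarity holds, and they show by example that this may fail otherwise.

In all these works, the step from M- to B-stationarity rests on strict complementarity or on a further hypothesis about the generated sequence. B-stationarity can also be reached by other means, such as second-order points of penalty problems (Ref. 12), linear subproblems with complementarity constraints (Ref. 13), or exchanges of branches (Ref. 14). Our concern is what arbitrary first-order points of a fixed family of relaxed problems can guarantee.

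In this paper, we relax each equation $y_iF_i(z)=0$ to

$$y_iF_i(z)+k^{-1}\min\{y_i,F_i(z)\}\le k^{-3}.$$

Our main result, Theorem 3.1, says that every accumulation point of first-order stationary points is strongly stationary and locally optimal, provided that the MPEC–CPLD, the partial MPEC–LICQ, and a local convexity condition hold there. In particular, the MPEC–LICQ alone suffices when $f,g$ are convex and $h,F$ are affine. We know of no earlier relaxation with this property. Those of Refs. 4, 5, 7, 8, and 11 lack it even for strongly convex quadratic objectives in two variables.

The same tools improve the theorems of Ref. 5 for problem (2) itself, when $F(\bar z)\ne0$. The MPEC–CPLD suffices for C-stationarity. Under the MPEC–LICQ, the limit is M-stationary if and only if the negative curvature on the tangent spaces is $o(\sqrt k)$. Under local convexity as well, this rate characterizes B-stationarity. For convex $f$ and affine constraints, the same rate for the negative eigenvalues implies local optimality without any constraint qualification.

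Section 2 introduces the new relaxed problem and estimates its multipliers. Section 3 contains the convergence theorems. Section 4 examines the assumptions through examples, and Section 5 closes with some remarks.

## 2. Relaxed Problem and Some Properties

Put $G_i(z)=y_i$. For a positive integer $k$, consider

$$\min\quad f(z),\tag{3a}$$
$$\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad F(z)\ge0,\quad y\ge0,\tag{3b}$$
$$y_iF_i(z)+k^{-1}\min\{y_i,F_i(z)\}\le k^{-3},\quad i=1,\dots,m.\tag{3c}$$

This combines the hyperbolic boundary of Ref. 4 with a reentrant corner as in Refs. 7–8. We write $\mathcal F$ and $\mathcal F_k$ for the feasible sets of (1) and (3).

**Theorem 2.1.** We have $\mathcal F_{k+1}\subseteq\mathcal F_k$ and $\bigcap_k\mathcal F_k=\mathcal F$. Every strict local minimizer of (1) is a limit of local minimizers of (3) as $k\to\infty$.

**Proof.** The first assertion is clear after multiplying (3c) by $k^3$. Let $\bar z$ be the only minimizer of $f$ on $\mathcal F\cap U$, where $U$ is a closed ball centered at $\bar z$. Minimizers of $f$ on $\mathcal F_k\cap U$ have values at most $f(\bar z)$ and accumulate only in $\mathcal F\cap U$. Hence they converge to $\bar z$ and eventually lie in the interior of $U$. □

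Given $z\in\mathcal F_k$, a *labeling* names the two functions $F_i,G_i$ as $M_i,N_i$ in such a way that $M_i(z)\le N_i(z)$. Either choice is allowed in a tie. At $z$, constraint (3c) reads

$$M_i(z)\,(N_i(z)+1/k)\le k^{-3}.\tag{4}$$

In particular, $M_i(z)\le k^{-2}$. Consider the vectors

$$\begin{aligned}v={}&\sum_l\delta_l\nabla g_l+\sum_j\gamma_j\nabla h_j-\sum_i(\mu_i\nabla G_i+\nu_i\nabla F_i)\\&+\sum_i\xi_i\big[(N_i+1/k)\nabla M_i+M_i\nabla N_i\big],\end{aligned}\tag{5}$$

evaluated at $z$, where $\delta,\mu,\nu,\xi\ge0$ and the coefficients of inactive constraints are zero. We call $z$ a *stationary point of (3) with residual $r$* if $\nabla f(z)+v=r$ for some labeling and some such $v$. If $r=0$, we simply call it stationary. Thus, the KKT conditions are required for only one smooth piece of (3), as in the M-stationarity for disjunctive programs used in Ref. 11.

Now fix $\bar z\in\mathcal F$. Let $\mathcal A$ be the list of those functions among $g_l,h_j,F_i,G_i$ that vanish at $\bar z$, and let

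$$\mathcal B=\{i:F_i(\bar z)=\bar y_i=0\}.$$

By a *multiplier* we mean a vector $\theta=(\theta_c)_{c\in\mathcal A}$ whose components $\theta_{g_l}$ are nonnegative. The following conditions concern the relation

$$\sum_{c\in\mathcal A}\theta_c\nabla c(\bar z)=0.\tag{6}$$

- The *MPEC–LICQ* holds if no nonzero real vector $\theta$ satisfies (6).
- The *partial MPEC–LICQ* (Ref. 15) holds if every real vector $\theta$ satisfying (6) has $\theta_{F_i}=\theta_{G_i}=0$ for $i\in\mathcal B$.
- The *MPEC–CPLD* (Refs. 6, 8) holds if, for every nonzero multiplier satisfying (6), the gradients $\nabla c(z)$ with $\theta_c\ne0$ are linearly dependent for all $z$ near $\bar z$.

The first condition implies the other two. The third always holds for affine constraints. The constant rank argument in the next proof is adapted from Andreani, Martínez, and Schuverdt (Ref. 16).

**Lemma 2.1.** Let the MPEC–CPLD hold at $\bar z$. There are a neighborhood $U$ of $\bar z$ and a constant $K$ with the following property. Let $z\in U$, let $\theta$ be a multiplier with

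$$\theta_c\,c(z)\ge0,\qquad c\in\mathcal A,\tag{7}$$

and put $w=\sum_c\theta_c\nabla c(z)$. Then $w=\sum_c\tilde\theta_c\nabla c(z)$, where $\|\tilde\theta\|_1\le K\|w\|$, each $\tilde\theta_c$ is a nonnegative multiple of $\theta_c$, and $\tilde\theta_c=\theta_c$ whenever $c(z)\ne0$.

**Proof.** We first prove the statement with the last requirement replaced by

$$\sum_{c(z)\ne0}|\tilde\theta_c|=\sum_{c(z)\ne0}|\theta_c|.\tag{8}$$

Replace $c$ by $-c$ whenever $\theta_c<0$. Then $\theta_c>0$ and $c(z)\ge0$ on the support of $\theta$. Let $\chi_c=1$ if $c(z)\ne0$, and $\chi_c=0$ otherwise. By Carathéodory's theorem, $\sum_c\theta_c(\nabla c(z),\chi_c)$ is a combination, with positive coefficients $\tilde\theta_c$, of linearly independent vectors $(\nabla c(z),\chi_c)$, $c\in J$, where $J$ lies in the support of $\theta$. Set the other $\tilde\theta_c$ to zero. Only the bound on $\tilde\theta$ remains to be shown.

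If no $U$ and $K$ work, there are such data at points $z^s\to\bar z$ with $\|\tilde\theta^s\|_1>s\|w^s\|$. We may assume that $J$ and the sign changes do not depend on $s$. Normalizing and passing to a limit gives

$$\sum_{c\in J_0}\pi_c\nabla c(\bar z)=0,\qquad \pi_c>0,\qquad\emptyset\ne J_0\subseteq J.$$

Choose such a relation with $J_0$ minimal. Every proper subfamily of these gradients is linearly independent, since otherwise we could subtract a multiple of its dependence relation from $\pi$ and reduce $J_0$. By the MPEC–CPLD, the family therefore has constant rank $|J_0|-1$ near $\bar z$.

Fix $c_0\in J_0$. By the constant rank theorem, $c_0$ is locally a $C^1$ function $\Psi$ of the other members of $J_0$. Here $\Psi(0)=0$, and the partial derivatives of $\Psi$ at $0$ are $-\pi_c/\pi_{c_0}<0$. (If $J_0=\{c_0\}$, this means that $c_0$ vanishes near $\bar z$.) All members of $J_0$ are nonnegative at $z^s$, so they all vanish there for large $s$. Then $\chi_c=0$ on $J_0$, and the vectors $(\nabla c(z^s),\chi_c)$, $c\in J_0$, are linearly dependent. This is a contradiction.

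By (8), the components $\theta_c$ with $c(z)\ne0$ are $O(\|w\|)$. Keep them, and apply the statement just proved to the remaining part of $\theta$, whose combination of gradients is also $O(\|w\|)$. □

**Lemma 2.2.** Let the MPEC–CPLD hold at $\bar z$. There is a constant $C$ such that, for all large $k$, all $z\in\mathcal F_k$ in a fixed neighborhood of $\bar z$, and all $v$ of the form (5), some multiplier $\theta$ satisfies

$$\|\theta\|\le C\|v\|,\qquad\Big\|v-\sum_c\theta_c\nabla c(z)\Big\|\le Ck^{-3}\|v\|,$$

and has the following properties:

(i) if $\xi_i>0$, then $\theta_{M_i}=\xi_i(N_i(z)+1/k)$ and, when $i\in\mathcal B$, $\theta_{N_i}=\xi_iM_i(z)$;

(ii) every other component satisfies $\theta_c\,c(z)=0$, and is nonpositive if $c$ is some $F_i$ or $G_i$.

**Proof.** Near $\bar z$, only functions in $\mathcal A$ can vanish. For $i\notin\mathcal B$, we have $M_i\in\mathcal A$, and $N_i$ is bounded away from zero. If $\xi_i>0$, then (4) is an equality, so $M_i(z),N_i(z)>0$ and $\mu_i=\nu_i=0$.

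Let $\theta_c$ be the coefficient of $\nabla c$ in (5). Then (i), (ii), and (7) hold. The terms left over are $\xi_iM_i\nabla N_i$ with $i\notin\mathcal B$. Their sum is $O(k^{-3}\sigma)$, where $\sigma=\sum_{\xi_i>0}\theta_{M_i}$. Lemma 2.1 gives $\sigma\le K\|v\|+O(k^{-3}\sigma)$, so $\sigma\le2K\|v\|$ for large $k$. Finally, replace $\theta$ by the multiplier $\tilde\theta$ of Lemma 2.1. □

**Theorem 2.2.** Let the MPEC–CPLD hold at $\bar z$. There is a neighborhood $U$ of $\bar z$ such that, for all large $k$, every local minimizer of (3) in $U$ is stationary.

**Proof.** Let $z$ be such a minimizer and fix a labeling. Replacing (3c) by (4) gives a smooth program whose feasible set contains $z$ and lies in $\mathcal F_k$. By Ref. 16, its local minimizer $z$ is a KKT point if the ordinary CPLD holds there. This means that, whenever $v=0$ in (5) with coefficients not all zero, the constraint gradients with nonzero coefficients remain linearly dependent near $z$.

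If $v=0$, Lemma 2.2 gives $\xi=0$. The relation thus has the form $\sum_c\theta_c\nabla c(z)=0$ with a nonzero multiplier $\theta$. For a small enough open set $U$, compactness shows that some nonzero multiplier supported within the support of $\theta$ satisfies (6). By the MPEC–CPLD, the gradients concerned are linearly dependent throughout $U$. □

## 3. Limiting Behavior of Stationary Points

In this section, $k$ runs through any infinite set of positive integers, so the results on limits apply to all accumulation points. A point $\bar z\in\mathcal F$ is *B-stationary* if $\nabla f(\bar z)^Td\ge0$ for all $d$ in the tangent cone of $\mathcal F$ at $\bar z$. Let

$$L(z,\theta)=f(z)+\sum_{c\in\mathcal A}\theta_c\,c(z).$$

The components $\theta_{F_i},\theta_{G_i}$ are the negatives of the customary ones. Suppose that $\nabla_zL(\bar z,\bar\theta)=0$ for a multiplier $\bar\theta$. Then $\bar z$ is

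- *C-stationary* if $\bar\theta_{F_i}\bar\theta_{G_i}\ge0$ for all $i\in\mathcal B$;
- *M-stationary* if, for each $i\in\mathcal B$, either $\bar\theta_{F_i}\bar\theta_{G_i}=0$ or both factors are negative, in which case we call $\bar\theta$ an *M-multiplier*;
- *strongly stationary* if $\bar\theta_{F_i}\le0$ and $\bar\theta_{G_i}\le0$ for all $i\in\mathcal B$.

Local minimizers and strongly stationary points are B-stationary. Under the MPEC–LICQ, B-stationary points are strongly stationary (Ref. 2).

Given an M-multiplier $\bar\theta$, let $\mathcal E\subseteq\mathcal A$ consist of the $h_j$, the active $F_i$ and $G_i$ with $i\notin\mathcal B$, and all $c$ with $\bar\theta_c\ne0$. Put

$$L_\rho(z,\theta)=L(z,\theta)+\frac\rho2\sum_{c\in\mathcal E}c(z)^2.$$

The *local convexity condition* at $\bar z$ is the following.

**(LC)** For every M-multiplier $\bar\theta$, there are $\rho\ge0$ and a closed ball $U$ centered at $\bar z$ such that $L_\rho(\cdot,\theta)$ is convex on $U$ for all multipliers $\theta$ near $\bar\theta$.

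Local convexity of augmented Lagrangians is a familiar way to unite convexity with second-order sufficiency; see Rockafellar (Ref. 17). Condition (LC) holds with $\rho=0$ if $f,g$ are convex and $h,F$ are affine. For general data, it holds if every M-multiplier satisfies

$$d^T\nabla_z^2L(\bar z,\bar\theta)d>0\quad\text{for all }d\ne0\text{ with }\nabla c(\bar z)^Td=0,\ c\in\mathcal E,\tag{9}$$

because $\nabla_z^2L_\rho(\bar z,\bar\theta)$ is then positive definite for large $\rho$. Condition (LC) does not by itself make an M-stationary point B-stationary; see Example 4.1.

We shall use a local form of a standard inequality (Ref. 18, Theorem 2.1.5). Let $\ell$ be convex on a closed ball $U$ centered at $\bar z$, and let $\Lambda>0$ be a Lipschitz constant of $\nabla\ell$ on $U$. Then

$$\ell(z)+\frac1{2\Lambda}\|\nabla\ell(z)-\nabla\ell(\bar z)\|^2\le\ell(\bar z)+\nabla\ell(z)^T(z-\bar z),\qquad z\in U.\tag{10}$$

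Indeed, $z'=\bar z+(\nabla\ell(z)-\nabla\ell(\bar z))/\Lambda$ lies in $U$, and (10) follows from

$$\ell(z)+\nabla\ell(z)^T(z'-z)\le\ell(z')\le\ell(\bar z)+\nabla\ell(\bar z)^T(z'-\bar z)+\tfrac\Lambda2\|z'-\bar z\|^2.$$

**Lemma 3.1.** Let (LC) hold at $\bar z$, and let $\bar\theta$ be an M-multiplier.

(i) If $\bar\theta$ satisfies the sign conditions of strong stationarity, then $\bar z$ is a local minimizer of (1).

(ii) Let $z^k\to\bar z$, and let $\theta^k\to\bar\theta$ be multipliers. Define

$$\tau_c^k=\begin{cases}\theta_c^k-\bar\theta_c-\rho\,c(z^k),&c\in\mathcal E,\\ \theta_c^k,&c\notin\mathcal E,\end{cases}\qquad W^k=\sum_c\tau_c^k\nabla c(\bar z),\qquad s^k=\nabla_zL(z^k,\theta^k).$$

Then $\tau^k\to0$, and there is $\kappa>0$ such that, for large $k$,

$$\sum_c\tau_c^k\,c(z^k)+\kappa\|W^k\|^2\le\|s^k\|\big(\|z^k-\bar z\|+2\kappa\|s^k\|\big).\tag{11}$$

**Proof.** The convex function $\ell=L_\rho(\cdot,\bar\theta)$ has zero gradient at $\bar z$. Hence $\ell\ge\ell(\bar z)=f(\bar z)$ on $U$.

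(i) Let $z\in\mathcal F$ be near $\bar z$. For $c\in\mathcal E$, either $c(z)=0$, or $\bar\theta_c\ne0$ and

$$\bar\theta_c\,c(z)=-|\bar\theta_c||c(z)|\le-\rho\,c(z)^2/2.$$

Since $\bar\theta_c=0$ outside $\mathcal E$, we get $f(z)\ge\ell(z)\ge f(\bar z)$.

(ii) Clearly $\tau^k\to0$, and $\bar\theta+\tau^k$ is a multiplier for large $k$. The functions $\ell_k=L_\rho(\cdot,\bar\theta+\tau^k)$ are then convex on $U$, and their gradients have a common Lipschitz constant $\Lambda$ there. We have $\nabla\ell_k(z^k)=s^k$, $\nabla\ell_k(\bar z)=W^k$, and

$$\ell_k(z^k)-\ell_k(\bar z)=\ell(z^k)-\ell(\bar z)+\sum_c\tau_c^k\,c(z^k)\ge\sum_c\tau_c^k\,c(z^k).$$

Apply (10) to $\ell_k$ and use $\|W^k-s^k\|^2\ge\frac12\|W^k\|^2-\|s^k\|^2$. This gives (11) with $\kappa=1/(4\Lambda)$. □

Two observations help in applying (11). First, suppose that $c$ is some $g_l$, or some $F_i$ or $G_i$ with $i\in\mathcal B$. Then

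$$\theta_c^k=0\text{ for all }k\quad\Longrightarrow\quad c\notin\mathcal E\text{ and }\tau_c^k=0.\tag{12}$$

Second, under the partial MPEC–LICQ, the functionals $\tau\mapsto\tau_{F_i}$ and $\tau\mapsto\tau_{G_i}$, $i\in\mathcal B$, vanish on the kernel of $\tau\mapsto\sum_c\tau_c\nabla c(\bar z)$. So there is a constant $K_1$ with

$$|\tau_{F_i}^k|,\ |\tau_{G_i}^k|\le K_1\|W^k\|,\qquad i\in\mathcal B.\tag{13}$$

We now come to the main result.

**Theorem 3.1.** Let $z^k$ be stationary points of (3) with residuals $r^k\to0$. Suppose that $z^k\to\bar z$ and that the MPEC–CPLD holds at $\bar z$.

(a) The point $\bar z$ is M-stationary for (1).

(b) If the partial MPEC–LICQ and (LC) hold at $\bar z$, and $r^k=O(k^{-3})$, then $\bar z$ is strongly stationary and is a local minimizer of (1). In particular, it is B-stationary.

**Proof.** By Theorem 2.1, $\bar z\in\mathcal F$. Apply Lemma 2.2 to $v=r^k-\nabla f(z^k)$. This gives bounded multipliers $\theta^k$ with

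$$s^k=\nabla_zL(z^k,\theta^k)=r^k+O(k^{-3}).\tag{14}$$

Passing to a subsequence, we assume that $\theta^k\to\bar\theta$. We also assume that the labeling, the set $D=\{i:\xi_i^k>0\}$, and the set of functions in $\mathcal A$ vanishing at $z^k$ do not depend on $k$. Write $M_i^k=M_i(z^k)$ and $N_i^k=N_i(z^k)$.

(a) By (14), $\nabla_zL(\bar z,\bar\theta)=0$. For $i\in\mathcal B\setminus D$, both $\bar\theta_{F_i}$ and $\bar\theta_{G_i}$ are nonpositive. For $i\in\mathcal B\cap D$, the bound $M_i^k\le k^{-2}$ gives

$$0\le\theta_{N_i}^k=\theta_{M_i}^k\frac{M_i^k}{N_i^k+1/k}\le\frac{\theta_{M_i}^k}k,$$

so $\bar\theta_{N_i}=0$. Thus $\bar\theta$ is an M-multiplier.

(b) By Lemma 3.1(i), it suffices to prove that $\bar\theta_{M_i}=0$ for $i\in\mathcal B\cap D$. By (14), the right-hand side of (11) is $o(k^{-3})$. We examine the terms $\tau_c^k\,c(z^k)$ on its left-hand side.

- The term is zero if $c$ is some $h_j$. By Lemma 2.2(ii) and (12), it is also zero if $c$ is some $g_l$, or some $F_i$ or $G_i$ with $i\in\mathcal B\setminus D$.
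- If $c$ is $F_i$ or $G_i$ with $i\notin\mathcal B$, then $c(z^k)=O(k^{-3})$ by (4). The term is therefore $o(k^{-3})$.
- If $i\in\mathcal B\cap D$, then $|\tau_{M_i}^kM_i^k|\le K_1\|W^k\|k^{-2}$ by (13). Moreover, $N_i\notin\mathcal E$, so $\tau_{N_i}^kN_i^k=\xi_i^kM_i^kN_i^k$.

Consequently,

$$\sum_{i\in\mathcal B\cap D}\xi_i^kM_i^kN_i^k\le\frac{mK_1\|W^k\|}{k^2}-\kappa\|W^k\|^2+o(k^{-3})\le\frac{m^2K_1^2}{4\kappa k^4}+o(k^{-3})=o(k^{-3}).\tag{15}$$

Let $i\in\mathcal B\cap D$. Since (4) is active, $N_i^k(N_i^k+1/k)\ge k^{-3}$, which forces $N_i^k\ge k^{-2}/2$. As $N_i^k\to0$, it follows that

$$\frac{(N_i^k+1/k)^2}{N_i^k}=N_i^k+\frac2k+\frac1{k^2N_i^k}\le3$$

for large $k$. Hence

$$\xi_i^kM_i^kN_i^k=\theta_{M_i}^k\,k^{-3}\frac{N_i^k}{(N_i^k+1/k)^2}\ge\frac{\theta_{M_i}^k}{3k^3}\ge0.\tag{16}$$

Comparing (15) with (16), we obtain $\theta_{M_i}^k\to0$. □

**Corollary 3.1.** Let $\bar z$ be an accumulation point of stationary points of (3) with residuals $O(k^{-3})$. Then $\bar z$ is a strongly stationary local minimizer of (1) in each of the following cases:

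(i) $f,g$ are convex, $h,F$ are affine, and the MPEC–LICQ holds at $\bar z$;

(ii) $f$ is convex, $g,h,F$ are affine, and the partial MPEC–LICQ holds at $\bar z$;

(iii) the MPEC–LICQ and (9) hold at $\bar z$.

We turn to the simplex relaxation (2). Its feasible sets contain $\mathcal F$, and limits of its feasible points belong to $\mathcal F$ (Ref. 5, Theorem 2.1). Let $z^k$ be a KKT point of (2). Let $\lambda_i^k\ge0$ be the Lagrange multiplier of $\phi_i^k$, and put $a_k=\sum_{i=0}^m\lambda_i^k$ as in Ref. 5. At $z^k$, we have

$$\nabla f+\sum_l\delta_l^k\nabla g_l+\sum_j\gamma_j^k\nabla h_j-\sum_{i=1}^m(\mu_i^k\nabla G_i+k\lambda_i^k\nabla F_i)+a_k(\nabla P-\nabla S/k)=0.\tag{17}$$

Let $H_k$ be the Hessian of the corresponding Lagrangian at $z^k$. Let $\mathcal T_k$ be the subspace orthogonal to the gradients of the active constraints of (2). Denote by $\alpha_k$ and $\beta_k$ the least nonnegative numbers such that

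$$d^TH_kd\ge-\alpha_k\|d\|^2\ \text{ on }\mathcal T_k,\qquad d^TH_kd\ge-\beta_k\|d\|^2\ \text{ on }R^{n+m}.$$

Thus $\alpha_k\le\beta_k$. In this notation, Theorems 3.4 and 3.5 of Ref. 5 assume the boundedness of $\{\alpha_k\}$ and $\{\beta_k\}$, respectively.

**Theorem 3.2.** Let $z^k$ be KKT points of (2) converging to $\bar z$, with $F(\bar z)\ne0$.

(a) Let the MPEC–CPLD hold at $\bar z$. Then $\bar z$ is C-stationary and $a_k=O(\sqrt k)$. The point $\bar z$ is M-stationary if $\liminf a_k/\sqrt k=0$, and strongly stationary if $\liminf a_k<\infty$.

(b) Let the MPEC–LICQ hold at $\bar z$. If $\bar z$ is M-stationary, then $\beta_k=o(\sqrt k)$. Otherwise, $\liminf\alpha_k/\sqrt k>0$. If $\{\beta_k\}$ is bounded, then $\bar z$ is strongly stationary.

(c) Let the MPEC–LICQ and (LC) hold at $\bar z$. Then the following are equivalent: $\alpha_k=o(\sqrt k)$; $\{\beta_k\}$ is bounded; $\bar z$ is M-stationary; $\bar z$ is B-stationary; $\bar z$ is a local minimizer of (1).

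**Proof.** Note that $S(\bar z)>0$. We split the sequence into finitely many subsequences, on each of which the set of active constraints of (2) is constant.

(a) If $i\ge1$ and $\lambda_i^k>0$, then $F_i(z^k)=-\phi_0^k(z^k)/k\le0$. Hence, for large $k$, the coefficients $\delta_l^k,\gamma_j^k,-\mu_i^k,-k\lambda_i^k$ form a multiplier satisfying (7). By (17), the associated vector $w$ is $O(1+a_k)$.

Suppose that $a_k\to\bar a<\infty$ along a subsequence. By Lemma 2.1, we may replace these multipliers by bounded ones with the same signs and pass to the limit in (17). The term $\bar a\nabla P(\bar z)$ involves only gradients of active $F_i,G_i$ with $i\notin\mathcal B$. So $\bar z$ is strongly stationary.

*Case I: $\phi_0^k(z^k)>0$.* Then $\lambda_0^k=0$, and $F_i(z^k)\ne0$ whenever $\lambda_i^k>0$. Lemma 2.1 gives $ka_k=O(1+a_k)$. Hence $a_k\to0$, and $\bar z$ is strongly stationary.

*Case II: $\phi_0^k(z^k)=0$.* Then $F(z^k)\ge0$, $\lambda_i^kF_i(z^k)=0$ for $i\ge1$, and $P(z^k)=S(z^k)/k$. The set $D=\{i:y_i^kF_i(z^k)>0\}$ does not depend on $k$. Define a multiplier $\theta^k$ by $\delta^k$, $\gamma^k$, and

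$$\theta_{F_i}^k=a_ky_i^k-k\lambda_i^k\quad(F_i\in\mathcal A),\qquad\theta_{G_i}^k=a_kF_i(z^k)-\mu_i^k\quad(G_i\in\mathcal A).$$

It satisfies (7). If one of $F_i,G_i$ is not in $\mathcal A$, then the other is $O(1/k)$ at $z^k$. Thus (17) becomes

$$s^k=\nabla_zL(z^k,\theta^k)=O(a_k/k).\tag{18}$$

For $i\in D$ and large $k$, the smaller of the two functions belongs to $\mathcal A$, and its component of $\theta^k$ is $a_k$ times the larger. Lemma 2.1 yields

$$a_k\sqrt{S(z^k)/k}\le a_k\sum_{i\in D}\max\{y_i^k,F_i(z^k)\}=O(1+a_k/k).\tag{19}$$

Hence $a_k=O(\sqrt k)$, $s^k\to0$, and the middle term of (19) is bounded. Replace $\theta^k$ by the bounded multiplier of Lemma 2.1, and pass to a subsequence with $\theta^k\to\bar\theta$. Then $\nabla_zL(\bar z,\bar\theta)=0$.

Let $i\in\mathcal B$. If $i\in D$, both components $\theta_{F_i}^k,\theta_{G_i}^k$ are nonnegative. If exactly one of $F_i,G_i$ is positive at $z^k$, its component is zero. If both functions vanish at $z^k$, both components are nonpositive. So $\bar z$ is C-stationary.

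For $i\in D\setminus\mathcal B$, one of $a_ky_i^k$ and $a_kF_i(z^k)$ is bounded and the other tends to zero. Multiplying $P(z^k)=S(z^k)/k$ by $a_k^2$ therefore gives

$$S(\bar z)\lim_{k\to\infty}\frac{a_k^2}k=\sum_{i\in\mathcal B\cap D}\bar\theta_{F_i}\bar\theta_{G_i}.\tag{20}$$

The right-hand side vanishes exactly when $\bar\theta$ is an M-multiplier. The argument applies to any subsequence, so (a) follows.

(b) Under the MPEC–LICQ, the multipliers above are bounded without any replacement, $\bar\theta$ is unique, and $\theta^k\to\bar\theta$ in Case II. The coefficient $a_ky_i^k-k\lambda_i^k-a_k/k$ of $\nabla^2F_i$ in $H_k$ is bounded in both cases. Hence

$$H_k=a_k\sum_{i=1}^m\big(\nabla F_i\nabla G_i^T+\nabla G_i\nabla F_i^T\big)(z^k)+O(1),\tag{21}$$

and $\beta_k=O(1+a_k)$. If $\bar z$ is M-stationary, Case I and (20) give $a_k=o(\sqrt k)$, so $\beta_k=o(\sqrt k)$.

We next use test directions like those in Ref. 5. For $i\in\mathcal B$, choose bounded vectors $p^k$ such that $\nabla c(z^k)^Tp^k$ equals $1$ for $c=F_i$ and $0$ for all other $c\in\mathcal A$. Choose $q^k$ in the same way for $G_i$. For bounded $t_k$ and $d^k=p^k-t_kq^k$, (21) gives

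$$(d^k)^TH_kd^k=-2t_ka_k+O(1).\tag{22}$$

Let $\{\beta_k\}$ be bounded. If $\mathcal B\ne\emptyset$, the choice $t_k=1$ shows that $\{a_k\}$ is bounded, and $\bar z$ is strongly stationary by (a). If $\mathcal B=\emptyset$, C-stationarity is already strong stationarity.

Suppose that $\bar z$ is not M-stationary. Then Case II holds for all large $k$. On each of our subsequences, (20) shows that $a_k/\sqrt k$ has a positive limit and that $\bar\theta_{F_i},\bar\theta_{G_i}>0$ for some $i\in\mathcal B\cap D$. For this $i$,

$$-a_k\nabla\phi_0^k(z^k)^Tp^k=a_ky_i^k+O(a_k/k)\to\bar\theta_{F_i},\qquad-a_k\nabla\phi_0^k(z^k)^Tq^k\to\bar\theta_{G_i}.$$

We can thus choose $t_k\to\bar\theta_{F_i}/\bar\theta_{G_i}>0$ with $\nabla\phi_0^k(z^k)^Td^k=0$. The constraints $y_i\ge0$ and $\phi_i^k\ge0$ are inactive, and any other active $\phi_j^k$ with $j\ge1$ has $F_j\in\mathcal A$. Hence $d^k\in\mathcal T_k$, and (22) gives $\liminf\alpha_k/\sqrt k>0$.

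(c) We claim that M-stationarity implies the boundedness of $\{a_k\}$. Otherwise, $a_k\to\infty$ along a subsequence belonging to Case II. By (19), $D\subseteq\mathcal B$. We apply Lemma 3.1(ii).

Let $c\in\mathcal A$ satisfy $c(z^k)\ne0$, and suppose that $c$ is not an $F_i$ or $G_i$ with $i\in D$. Then $c$ is some $g_l$, or it belongs to a pair whose other member vanishes at all $z^k$, so that the index of the pair is in $\mathcal B$. In both cases $\theta_c^k=0$, and $\tau_c^k=0$ by (12). Only the pairs in $D$ therefore contribute to the sum in (11).

For $i\in D$, M-stationarity gives $\bar\theta_{F_i}\bar\theta_{G_i}=0$. Write $\{c,c'\}=\{F_i,G_i\}$ with $\bar\theta_{c'}=0$. Then $c'\notin\mathcal E$ and $\tau_{c'}^k=a_kc(z^k)$. By (13),

$$\tau_{c'}^kc'(z^k)+\tau_c^kc(z^k)=a_ky_i^kF_i(z^k)+\frac{\tau_c^k\tau_{c'}^k}{a_k}\ge a_ky_i^kF_i(z^k)-\frac{K_1^2}{a_k}\|W^k\|^2.$$

Summing over $D$ and using (11) and (18), we obtain

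$$\frac{a_k}kS(z^k)+\Big(\kappa-\frac{mK_1^2}{a_k}\Big)\|W^k\|^2\le o(a_k/k).$$

This contradicts $S(\bar z)>0$ and proves the claim.

By the claim and (21), M-stationarity implies that $\{\beta_k\}$ is bounded. This implies strong stationarity by (b), and local optimality by Lemma 3.1(i). Local optimality implies B-stationarity, which implies M-stationarity under the MPEC–LICQ. Finally, M-stationarity is equivalent to $\alpha_k=o(\sqrt k)$ by (b). □

For a convex objective and affine constraints, we can dispense with constraint qualifications.

**Theorem 3.3.** Let $f$ be convex and let $g,h,F$ be affine. Let $z^k$ be KKT points of (2) converging to $\bar z$, with $F(\bar z)\ne0$. Then exactly one of the following holds:

(i) $\{a_k\}$ is bounded, and $\bar z$ is a strongly stationary local minimizer of (1);

(ii) $\liminf a_k/\sqrt k>0$, and $\bar z$ is not strongly stationary.

Moreover, $\bar z$ is a local minimizer of (1) whenever $\liminf\beta_k/\sqrt k=0$.

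**Proof.** The MPEC–CPLD and (LC) hold automatically. Consider a subsequence with constant active set on which $a_k\to\infty$. We show that $a_k^2/k$ has a positive limit on it and that $\bar z$ is not strongly stationary. Together with Theorem 3.2(a) and Lemma 3.1(i), this proves the alternative.

The subsequence belongs to Case II above, and $a_k/k\to0$. Let $V$ be the subspace orthogonal to the gradients of those $g_l,h_j,F_i,G_i$ that vanish at $z^k$. Then $d^k=z^k-\bar z$ lies in $V$. Let $\Pi$ be the orthogonal projector onto $V$, let $Q_0$ be the constant Hessian of $P$, and put $Q=\Pi Q_0\Pi$. Projecting (17) gives

$$\Pi\nabla f(z^k)+a_k\big(\Pi\nabla P(\bar z)+Qd^k-\Pi\nabla S/k\big)=0.$$

Dividing by $a_k$ and taking the limit, we find $\Pi\nabla P(\bar z)=0$. Hence

$$\tfrac12(d^k)^TQd^k=P(z^k)=S(z^k)/k,\qquad b^k:=a_kQd^k\to b:=-\Pi\nabla f(\bar z).$$

Both $b^k$ and $b$ lie in the range of $Q$. Let $Q^+$ be the pseudoinverse of $Q$. For every $u$ in that range,

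$$u^Td^k=u^TQ^+b^k/a_k.\tag{23}$$

In particular,

$$2a_k^2S(z^k)/k=(b^k)^TQ^+b^k\to\omega:=b^TQ^+b\ge0.\tag{24}$$

Suppose that $\omega=0$, and put $u^k=b^k-b$. Expanding $(b^k-u^k)^TQ^+(b^k-u^k)=0$ and using (23)–(24), we get

$$(u^k)^Td^k=\frac{a_k}kS(z^k)+\frac{(u^k)^TQ^+u^k}{2a_k}.$$

The vector $w^k=\Pi(\nabla f(z^k)-\nabla f(\bar z))$ equals $-u^k+(a_k/k)\Pi\nabla S$. Since $S$ is affine,

$$(w^k)^Td^k=-\frac{a_k}kS(\bar z)-\frac{(u^k)^TQ^+u^k}{2a_k}.$$

On the other hand, (10) and the convexity of $f$ give $(w^k)^Td^k\ge\kappa\|w^k\|^2$ for some $\kappa>0$. Since $\|u^k\|^2\le2\|w^k\|^2+O(a_k^2/k^2)$, we arrive at

$$\frac{a_k}kS(\bar z)+\Big(\kappa-\frac{\|Q^+\|}{a_k}\Big)\|w^k\|^2\le O(a_k/k^2).$$

This is impossible. So $\omega>0$, and $a_k^2/k$ has a positive limit by (24).

By (23), $a_k\nabla f(\bar z)^Td^k\to-\omega$. Hence $\sqrt k\,\nabla f(\bar z)^Td^k$ has a negative limit. If $\bar z$ were strongly stationary with multiplier $\bar\theta$, we would have

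$$\nabla f(\bar z)^Td^k=-\sum_c\bar\theta_c\,c(z^k)\ge-O(1/k).$$

Indeed, $-\bar\theta_c\,c(z^k)$ can be negative only for an active $F_i$ or $G_i$ with $i\notin\mathcal B$, and such a function is $O(1/k)$ at $z^k$. This contradiction shows that $\bar z$ is not strongly stationary.

For the last assertion, note that $H_k=\nabla^2f(z^k)+a_kQ_0$. If $Q_0$ has a negative eigenvalue, then $a_k=O(1+\beta_k)$, so the hypothesis excludes (ii). Otherwise, (2) is a convex program whose feasible set contains $\mathcal F$. Then each $z^k$ is globally optimal for (2), and $\bar z$ is globally optimal for (1). □

## 4. Examples

**Example 4.1.** Let $n=m=1$, $F(z)=x$, and

$$f(z)=(y-1)^2+(x-2y)^2.$$

The MPEC–LICQ and (LC) hold at every feasible point. The origin is M-stationary but not B-stationary. The only local minimizer of (1) is $(0,1/5)$, so by Corollary 3.1 stationary points of (3) can accumulate nowhere else.

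Now take the relaxed problems of Refs. 7, 8, and 11 with parameter $t\in(0,1)$, or problem (2) with $t=1/k$. Near $(2t,t)$, their constraints reduce to $y\le t$. This point is a KKT point and a strict local minimizer of each of them, and it tends to the origin. For (2), we have $\alpha_k=0$ here, so the assumption $F(\bar z)\ne0$ is needed in Theorem 3.2(c).

For $f(z)=(x-1)^2+(y-1)^2$, the relaxation $xy\le t$ of Ref. 4 has the well-known KKT points $(\sqrt t,\sqrt t)$. Their limit is not B-stationary either.

**Example 4.2.** In our notation, Example 1 of Ref. 11 has $n=m=2$ and

$$f(z)=-x_1-x_1y_1+x_2^2/2+(y_2-1)^2,\qquad F(z)=(x_1,\ y_1-x_2).$$

Local minimizers of the disjunctive relaxation converge to $\bar z=(0,0,0,1)$, which is not B-stationary. The objective is not convex. However, the MPEC–LICQ holds at $\bar z$, and (9) holds with $\mathcal E=\{F_1,F_2\}$. By Corollary 3.1(iii), stationary points of (3) cannot accumulate at $\bar z$.

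**Example 4.3.** The partial MPEC–LICQ cannot be omitted from Theorem 3.1(b). Consider

$$\min\ x_2\quad\text{s.t.}\quad -x_1-y-x_2\le0,\quad y-5x_1-x_2\le0,\quad x_1\ge0,\quad y\ge0,\quad x_1y=0.$$

Let $s>0$ solve $s(2s+1/k)=k^{-3}$. Then $(x_1,x_2,y)=(s,-3s,2s)$ is stationary for (3), with

$$\xi=3/(4s+1/k),\qquad\delta_1=(1+\xi s)/2,\qquad\delta_2=(1-\xi s)/2.$$

These points tend to the origin, where $(1,-1,0)$ is a feasible descent direction.

**Example 4.4.** Condition (LC) cannot be omitted either. Let $n=m=1$, $F(z)=x$, and

$$f(z)=-y+e^{-1/x^2}\sin^2(1/x),$$

with $f(0,y)=-y$. The points $(1/(j\pi),0)$, $j=1,2,\dots$, are strict local minimizers of (1). By Theorem 2.1 and a diagonal argument, local minimizers of (3) accumulate at the origin, and they are stationary by Theorem 2.2. The origin satisfies the MPEC–LICQ but is not B-stationary. The same diagonal argument applies to every decreasing family of closed sets with intersection $\mathcal F$. Thus no relaxation of this kind has only B-stationary limits for all smooth objectives, even if local minimizers are computed.

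**Example 4.5.** The rate $o(\sqrt k)$ cannot be replaced by $O(\sqrt k)$. Let $n=1$, $m=2$, $F(z)=(x,1)$, and $f(z)=-x-y_1$. The point

$$(x,y_1,y_2)=(k^{-1/2},\ k^{-1/2}+k^{-1},\ 0)$$

is a KKT point of (2) with $a_k=\alpha_k=\beta_k=\sqrt k$. Its limit satisfies the MPEC–LICQ and is not M-stationary.

## 5. Concluding Remarks

Problem (3) can be written with continuously differentiable constraints. Following Ref. 8, let $\varphi(a,b)=ab$ if $a+b\ge0$, and $\varphi(a,b)=-(a^2+b^2)/2$ otherwise. Then (3c) is equivalent to

$$\varphi\big(F_i(z)(y_i+1/k)-k^{-3},\ y_i(F_i(z)+1/k)-k^{-3}\big)\le0.$$

Where this constraint is active, its gradient is a nonnegative multiple of the gradient of the smaller argument. Every exact KKT point of the resulting program is therefore stationary for (3), and Theorem 3.1 applies to it. The residuals allowed in that theorem concern only the gradient equation of (3). Errors in feasibility or complementary slackness are not covered, and we have not studied numerical performance.

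Theorem 3.1 does not require $F(\bar z)\ne0$. In Theorems 3.2 and 3.3, this requirement can always be met by adding to (1) a variable $y_{m+1}$ with $F_{m+1}\equiv1$ before forming (2). The enlarged problem is equivalent to (1), and the MPEC–CPLD, the MPEC–LICQ, and (LC) are preserved.
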